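# A Short Proof of the Risk Bound for Sequential no-Substitution $k$-Median Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In no-substitution $k$-median clustering, centers are chosen from an i.i.d. stream, and each choice is immediate and final. Hess and Sabato (2020) proved that their algorithm SKM converts any offline $\beta$-approximation into a $2\beta$-approximation for this setting, up to a vanishing additive error. We give a short proof of their theorem for the same algorithm. A random shuffle shows that the algorithm finds its centers, and one pointwise triangle inequality bounds their cost on the sample. The only external result used is Hoeffding's inequality. The bound obtained is somewhat stronger than the original, and has no trade-off parameter.

## 1 Introduction

Clustering is often used to choose a few representatives of a population. When the candidates arrive one at a time, as patients do at a clinic, it may be necessary to accept or reject each of them on the spot. Hess and Sabato (2020) modeled this as *no-substitution* $k$-median clustering. Their algorithm SKM clusters the first half of the stream offline, draws a small ball around each resulting center, and selects the first later example to fall in each ball. Their main theorem (Theorem 3.1 there) states that this costs a factor of $2$ in the approximation ratio, with an additive error of the same order as in the offline guarantee.

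The original proof goes through four lemmas. Two of them show that every ball receives an example. They lower-bound the probability mass of the balls by the empirical Bernstein inequality (Maurer and Pontil, 2009), and then analyze the second half of the stream. The other two bound the cost of moving the centers. They prove a Markov-type bound for one center, apply it to the conditional distributions of the heavy clusters, and pay separately for the light clusters. The threshold between heavy and light appears in the theorem as a parameter $\gamma$.

**Our contributions.** We show that neither the masses of the balls nor the partition into clusters is needed. Two observations replace the four lemmas.

- If a ball around an example holds $\ell$ examples and misses the second half of the stream, then the $\ell$ nearest neighbors of its center all arrived in the first half. For a given example, this has probability at most $2^{-\ell}$.
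- When each center moves within its ball, the cost of a point outside the interiors of the balls at most doubles. By construction, these interiors hold few examples.

Together with Hoeffding's inequality, they give the theorem with its stated constants, for all $\gamma$ at once.

### Related Work

The setting, the algorithm and the theorem are due to Hess and Sabato (2020). We also keep the last step of their proof, a union bound over candidate solutions that passes from the sample to the distribution. Bounds of this kind were given for offline clustering by Ben-David (2007).

Later work on no-substitution clustering allows more than $k$ centers in order to handle unbounded data. Moshkovitz (2021) and Hess, Moshkovitz and Sabato (2021) give algorithms for a random arrival order, and Bhattacharjee and Moshkovitz (2021) treat an adversarial order. These works analyze different algorithms. We know of no proof of the guarantee for SKM other than the original one.

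Both of our observations adapt classical ideas. The first is the permutation step in the double-sampling argument of Vapnik and Chervonenkis (1971), in the form used for $\epsilon$-nets by Haussler and Welzl (1987). There the second sample is a device of the analysis. Here it is the second half of the stream, so the permutation step suffices on its own. The second observation is a variant of the standard proof that moving each center to its nearest data point at most doubles the $k$-median cost (see Guha et al., 2000). Exempting the few nearest neighbors of a point from a distance guarantee is known in metric embeddings as *slack* (e.g., Chan, Dinitz and Gupta, 2006).

## 2 Setting and Preliminaries

Write $[k]:=\{1,\ldots,k\}$. Let $(\mathcal X,\rho)$ be a metric space with $\rho\le 1$, and let $\mathrm{Ball}(c,r)$ be the closed ball of radius $r$ around $c$. For a finite $T\subseteq\mathcal X$, put $\rho(x,T):=\min_{t\in T}\rho(x,t)$, with $\rho(x,\emptyset):=1$.

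The *risk* of $T$ on a distribution $P$ is $R(P,T):=\mathbb E_{X\sim P}[\rho(X,T)]$. Its risk $R(S,T)$ on a sample $S$ is the average of $\rho(x,T)$ over $x\in S$. Examples are always counted with multiplicity. Let $\mathrm{OPT}$ be a set of $k$ centers in $\mathcal X$ that minimizes $R(P,\cdot)$. An offline algorithm $\mathcal A$ is a *$\beta$-approximation* if, given any sample $S$, it returns $k$ centers from $S$ such that $R(S,\mathcal A(S))\le\beta R(S,T)$ for every set $T$ of $k$ centers in $\mathcal X$.

A no-substitution algorithm reads $S=(x_1,\ldots,x_m)\sim P^m$ in order, without knowing $P$. It may select up to $k$ examples, each at the moment of its arrival. We write $m=2n$, and denote the two halves of the stream by $S_1:=(x_1,\ldots,x_n)$ and $S_2:=(x_{n+1},\ldots,x_m)$.

We use the inequality of Hoeffding (1963): if $\hat\mu$ is the average of $n$ i.i.d. random variables in $[0,1]$ with mean $\mu$, and $\epsilon>0$, then each of the events $\hat\mu>\mu+\epsilon$ and $\hat\mu<\mu-\epsilon$ has probability at most $e^{-2n\epsilon^2}$.

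## 3 The Algorithm: SKM

SKM is given as Algorithm 1. We leave its parameter $q\in(0,1)$ free. For a confidence parameter $\delta$, Hess and Sabato take $q=43\ln(2m^2/\delta)/m$.

> **Algorithm 1: SKM** (Hess and Sabato, 2020)
>
> 1. Read $S_1$ and compute $C=\{c_1,\ldots,c_k\}:=\mathcal A(S_1)$.
> 2. For $i\in[k]$, let $r_i$ be the least radius for which $B_i:=\mathrm{Ball}(c_i,r_i)$ holds at least $q(n-2)+2$ examples of $S_1$.
> 3. Start with $T_{\mathrm{out}}=\emptyset$ and read $S_2$. Add an example to $T_{\mathrm{out}}$ if it lies in some $B_i$ that does not yet meet $T_{\mathrm{out}}$.
> 4. Return $T_{\mathrm{out}}$.

The ball $B_i$ is the one denoted $\mathrm{qball}_{S_1}(c_i,q)$ in the original paper. That ball must hold $c_i$, an example on its boundary, and a $q$ fraction of the other $n-2$ examples, which is the count in step 2. This count lies between $qn$ and $qn+2$, and $r_i$ is minimal, so

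$$
|\{x\in S_1:\rho(x,c_i)\le r_i\}|\ge qn,
\qquad
|\{x\in S_1:\rho(x,c_i)< r_i\}|\le qn+2. \tag{1}
$$

Each selection in step 3 serves a new ball, so $|T_{\mathrm{out}}|\le k$. Moreover, $T_{\mathrm{out}}$ meets every $B_i$ that meets $S_2$.

### 3.1 Risk upper bound for SKM

**Theorem 3.1.** *Let $\delta\in(0,1)$, and run SKM with a $\beta$-approximation $\mathcal A$ and with $2\log_2(2m/\delta)/m\le q<1$. Put*

$$
\epsilon:=\sqrt{\big(k\ln(m/2)+\ln(4/\delta)\big)/m}.
$$

*Then for every distribution $P$, with probability at least $1-\delta$,*

$$
R(P,T_{\mathrm{out}})\le 2\beta R(P,\mathrm{OPT})+(2\beta+1)\epsilon+k\,(q+4/m). \tag{2}
$$

The theorem of Hess and Sabato concerns $m\ge\max(2k,24)$ and $q=43L/m$, where $L:=\ln(2m^2/\delta)$. It states that for each $\gamma\in(0,\frac12)$, with probability at least $1-\delta$,

$$
R(P,T_{\mathrm{out}})\le(2+2\gamma)\beta R(P,\mathrm{OPT})+\big((2+2\gamma)\beta+1\big)\epsilon+\frac1\gamma\cdot\frac{44kL}{m}. \tag{3}
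$$

This follows from (2) term by term. Indeed, their $q$ is large enough because $2/\ln 2<43$, and $q+4/m\le 44L/m$ because $L\ge4$. If their $q$ is at least $1$, then the right-hand side of (3) exceeds $1$, so (3) holds for any output.

The proof of Theorem 3.1 uses two lemmas. The first shows that the balls are hit. It covers all possible centers at once, so the way in which $\mathcal A$ chooses among them is irrelevant.

**Lemma 3.2.** *Let $\ell\in[n]$. With probability at least $1-m2^{-\ell}$, every ball that is centered at an example of $S$ and holds at least $\ell$ examples of $S$ meets $S_2$.*

*Proof.* Generate $S$ by first drawing $m$ i.i.d. examples and then shuffling them uniformly. This does not change its distribution. Before the shuffle, fix for each example $z$ the set $N(z)$ of the $\ell$ examples nearest to it, allowing $z$ itself and breaking ties by the order of drawing. Any ball around $z$ that holds at least $\ell$ examples contains $N(z)$. It can therefore miss $S_2$ only if the shuffle puts all of $N(z)$ in the first half, which has probability

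$$
\prod_{j=0}^{\ell-1}\frac{n-j}{2n-j}\le 2^{-\ell}.
$$

Take a union bound over the $m$ choices of $z$. $\square$

The second lemma bounds the cost of moving the centers, one point at a time.

**Lemma 3.3.** *Suppose that $T$ meets each of $B_1,\ldots,B_k$. If $\rho(x,c_i)\ge r_i$ for all $i\in[k]$, then $\rho(x,T)\le 2\rho(x,C)$.*

*Proof.* Let $c_i$ be a center nearest to $x$. Since $T$ has a point within distance $r_i$ of $c_i$, we get $\rho(x,T)\le\rho(x,c_i)+r_i\le2\rho(x,c_i)$. $\square$

*Proof of Theorem 3.1.* Apply Lemma 3.2 with $\ell=\lceil qn\rceil\ge\log_2(2m/\delta)$. By (1), each $B_i$ holds at least $\ell$ examples. Hence, with probability at least $1-\delta/2$, every $B_i$ meets $S_2$, and thus also $T_{\mathrm{out}}$. On this event, (1) shows that Lemma 3.3 applies to all but at most $k(qn+2)$ examples of $S_1$. Each exception costs at most $1$, so

$$
R(S_1,T_{\mathrm{out}})\le 2R(S_1,C)+k(q+4/m). \tag{4}
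$$

Next, at most $n^k$ nonempty sets of at most $k$ centers can be formed from $S_2$, and $S_2$ is independent of $S_1$. Apply Hoeffding's inequality, conditionally on $S_2$, to each of these sets and to $\mathrm{OPT}$. Since $e^{-2n\epsilon^2}=\delta/(4n^k)$, the following all hold except with probability at most $(n^k+1)\delta/(4n^k)\le\delta/2$:

$$
R(P,T)\le R(S_1,T)+\epsilon\ \text{ for all such } T,
\qquad
R(S_1,\mathrm{OPT})\le R(P,\mathrm{OPT})+\epsilon. \tag{5}
$$

With probability at least $1-\delta$, both events occur. Then $T_{\mathrm{out}}$ is one of the sets in (5), and

$$
\begin{aligned}
R(P,T_{\mathrm{out}})
&\le 2R(S_1,C)+k(q+4/m)+\epsilon &&\text{by (5) and (4)}\\
&\le 2\beta R(S_1,\mathrm{OPT})+k(q+4/m)+\epsilon &&\text{as } C=\mathcal A(S_1)\\
&\le 2\beta R(P,\mathrm{OPT})+(2\beta+1)\epsilon+k(q+4/m) &&\text{by (5).}\qquad\square
\end{aligned}
$$

## 4 Discussion

The trade-off in (3) comes from the analysis and not from SKM. It arises when the cost of moving a center is charged to its whole cluster, and it disappears when the cost is charged point by point. The remaining factor of $2$ cannot be improved in general, as Hess and Sabato showed for $\beta=2$. Theorem 3.1 also gives an explicit range of valid $q$. This range includes the value $9\ln(2m^2/\delta)/m$ used in their experiments, whenever that value is below $1$.

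We have treated only the risk bound for SKM. The original paper also gives an algorithm with approximation factor $2$ and running time exponential in $k$, and asks whether an efficient no-substitution algorithm can match the best efficient offline factor. Our argument does not address that question.
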